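# Sharp Worst-Case Margins for Projection Banks of Multiview Ordinal Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the separation between $K$ mean rank signatures survives compression to $L$ weighted scores. Weights have $\ell_1$ norm at most one, and a negative entry corresponds to reversing a reference ranking. Up to absolute constants, the best bank retains in the worst case a fraction $K^{-1-1/L}$ of the minimum sup-norm distance when $L\le\log K$. The fraction is $L\log(\mathrm eL/\log K)/(K\log K)$ from there up to $L=K/\log K$, and $\log(\mathrm eL\log K/K)/\log K$ from there up to $L=K^2$. It does not depend on the number of views. Simplex weights without reversals attain the same order for $L\ge\max\{2,\log\log K\}$, and lose at most a further factor $(\log K)^{1/L}$ for every $L\ge2$. The main tool is a selection of rescaled coordinates that separates all pairs, with total scale $O(K)$ and largest scale $O(\log K)$. The result also gives the sharp trade-off for norm-one linear functionals on arbitrary normed spaces, and item-count conditions for exact recovery at every bank size.

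**Keywords:** ordinal signatures; projection banks; minimum margin; plank theorems; girth; exact partition recovery.

## 1 Introduction

We study the cost of summarizing a multiview ordinal signature by a few weighted scores. Chen, Cai, Ma and Yang (2026) represent a subject by $T$ affine Spearman correlations and recover $K$ latent groups from simplex-weighted combinations of them. Their guarantees depend on the margin, the least distance between projected group means.

Let $\Delta$ be the least sup-norm distance between the means. They show that one random weight has margin at least of order $\Delta/(TK^2)$, and that no single weight has margin above $1/(K-1)$. At the other extreme, $\binom K2$ pair-specific weights retain all of $\Delta$. Their faster growing-group rates assume a margin of order $1/K$. This leaves a question between the two extremes: **what margin can a bank of $L$ weights always attain?**

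We answer it, up to absolute constants, for every $K$ and $L$. A second weight raises the guaranteed fraction of $\Delta$ from $K^{-2}$ to $K^{-3/2}$. The fraction $1/K$ first becomes available at $L\asymp\log K$. A bank of $K$ weights guarantees only $\log\log K/\log K$, so no bank of linear size guarantees a constant fraction.

The ends of the range have classical antecedents. The plank theorem of Ball (1991), which builds on Bang (1951), gives $\Delta/\binom K2$ for one signed weight. Dividing the pairs among $L$ weights then gives order $L\Delta/K^2$. For binary vectors, $K-1$ coordinates separate all pairs (Bondy, 1972). For real vectors, the greedy spanner argument of Althöfer et al. (1993) adapts to select $O(K^{1+1/s})$ coordinates with margin $\Delta/(2s)$. White and Zhang (2026) study coordinate-subset embeddings of $\ell_\infty$, and Matoušek (1996) uses graphs of large girth to obstruct embeddings. We claim no novelty for $L=1$, for unweighted greedy selection, or for the use of girth.

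Our middle regime has the form of the bound of Katona (1966) for separating systems with small sets, which corresponds to the special means $\eta_k=\mathbf e_k$. We prove that no configuration is worse than this one, beyond a constant factor, until $L\asymp K/\log K$. After that point a different configuration becomes extremal. To our knowledge, the order of the worst-case margin was not known for $2\le L\le K$.

The proofs borrow several devices. Our first selection lemma is a version, with overlapping branches, of the separating trees of Mendelson and Vershynin (2003). The second combines ball growing (Awerbuch, 1985) with vertex subsampling, in the spirit of Bodwin and Patel (2019). Hashing into bins and stable projections come from sketching (Charikar et al., 2004; Indyk, 2006). The new step is to control the total and the largest scale of a selection simultaneously, without a logarithmic loss.

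Section 2 defines the margin. Section 3 states the results and their limits, and Section 4 proves them. No simulations are reported.

## 2 Methodology

### 2.1 Signatures and bank margins

Subject $r\le m$ has a label $Y_r\in\{1,\dots,K\}$ and a signature $R_r\in[0,1]^T$. Its coordinate $R_r^t$ equals $(1+\rho_{\rm S})/2$, where $\rho_{\rm S}$ is the Spearman correlation between the ranking in view $t$ and a reference ranking. Put $\eta_k=\mathbb E(R_r\mid Y_r=k)$. For a bank $W=(w^1,\dots,w^L)$, define

$$
\Delta=\min_{k<h}\|\eta_k-\eta_h\|_\infty,\qquad
\gamma(W)=\min_{k<h}\max_{\ell\le L}|w^\ell\cdot(\eta_k-\eta_h)|.
$$

Reversing the reference in view $t$ replaces $R^t$ by $1-R^t$. Up to an additive constant, a weight with $\|w\|_1=1$ is therefore a simplex weight after some references are reversed. We consider both conventions:

$$
\Gamma(K,L)=\inf_{T,\eta}\ \max_{\|w^\ell\|_1\le1}\frac{\gamma(W)}\Delta,\qquad
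\Gamma^+(K,L)=\inf_{T,\eta}\ \max_{w^\ell\ge0,\ \|w^\ell\|_1=1}\frac{\gamma(W)}\Delta .
$$

The infima run over distinct means. Clearly $\Gamma^+\le\Gamma\le1$.

The ratios are unchanged by translating or dilating the means. In the pair-swap model of Chen et al. (2026), the means are $1-\lambda p_{kt}$ with arbitrary $p_{kt}\in[0,1]$ and a common $\lambda>0$. Every configuration below is thus realized, up to such a change, by laws on complete rankings.

### 2.2 Scaled coordinate selections

Normalize $\Delta=1$. A *selection* is a finite list of views $t_i$ with scales $a_i\ge1$, repetitions being allowed. It *resolves* the pair $\{k,h\}$ if

$$
a_i|\eta_k^{t_i}-\eta_h^{t_i}|\ge1\quad\text{for some }i.
$$

Its *cost* is $\sum_ia_i$ and its *height* is $\max_ia_i$. We will distribute a selection among $L$ weights. The cost controls the average norm of those weights, while the height limits how evenly the load can be shared.

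### 2.3 The calibrated graph

Given a bank and a noise radius $\rho$, join two subjects when each of their $L$ scores differs by at most $2\rho$, and return the connected components. This is the calibrated graph of Chen et al. (2026), used with a common radius.

## 3 Theory

### 3.1 Assumptions

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Distinct means).** $K\ge3$ and $\Delta>0$.

**Assumption 2 (Sampling and coordinate noise).** Subjects are iid, and every group has probability at least $\pi_{\min}>0$. For a constant $A$, the least item count $n$ of a view, and all $k,t$ and $x>0$,

$$
\mathbb P\{|R_r^t-\eta_k^t|>\rho(x)\mid Y_r=k\}\le2\mathrm e^{-x},\qquad
\rho(x)=A\big(\sqrt{x/n}+x/n\big).
$$

Assumption 1 holds throughout. Assumption 2 follows from the sampling, Bernstein and shrinking-scale conditions of Chen et al. (2026), and only Corollary 1 uses it.

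### 3.2 The worst-case margin

Define

$$
\psi(K,L)=
\begin{cases}
K^{-1-1/L},&1\le L\le\log K,\\[4pt]
\dfrac{L\log(\mathrm eL/\log K)}{K\log K},&\log K<L\le K/\log K,\\[10pt]
\dfrac{\log(\mathrm eL\log K/K)}{\log K},&K/\log K<L\le K^2.
\end{cases}
$$

**Theorem 1 (Margin at every bank size).** *For $1\le L\le K^2$,*

$$
c\,\psi(K,L)\le\Gamma(K,L)\le C\,\psi(K,L).
$$

*For $2\le L\le K^2$,*

$$
c\,(\log K)^{-1/L}\,\psi(K,L)\le\Gamma^+(K,L)\le C\,\psi(K,L).
$$

*In particular, $\Gamma^+\asymp\psi$ whenever $L\ge\max\{2,\log\log K\}$.*

The theorem extends to $K$ points in any normed space: take as coordinates one norming functional for each pair. Thus $\psi$ is also the worst-case fraction of the minimum distance retained by $L$ linear functionals of norm at most one. Linearity is essential. Nonlinear 1-Lipschitz scores retain all of $\Delta$ with $L=\lceil\log_2K\rceil$, by assigning binary codes to the points.

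### 3.3 Selections of linear cost

**Lemma 1 (Overlapping splits).** *For any $\nu$ of the means, some selection resolves all their pairs and has $\sum_ia_i^3\le C\nu$.*

This gives linear cost, but the height may be a power of $\nu$. The next result is what makes Theorem 1 sharp around $L=K/\log K$.

**Theorem 2 (Simultaneous control of cost and height).** *For each integer $1\le s\le\log_2K$, some selection resolves all pairs with height at most $Cs$ and cost at most $CK^{1+2/s}$.*

At $s=\lfloor\log_2K\rfloor$, the cost is $O(K)$ and the height is $O(\log K)$. The plain greedy bound at that height has cost $O(K\log K)$.

### 3.4 From selections to banks

**Lemma 2 (Balanced hashing).** *Suppose a selection of cost $Q$ and height $B$ resolves all pairs. If $\beta\ge1$ is an integer and*

$$
L\ge2\beta\left\lceil\frac{2\log K}{\log(\beta+1)}\right\rceil,
$$

*then some bank of $L$ simplex weights has $\gamma(W)\ge\Delta/(2B+2Q/\beta)$.*

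**Proposition 1 (Small banks).**

1. *For every $L\ge1$, $\Gamma(K,L)\ge cK^{-1-1/L}$.*
2. *For every $L\ge2$, $\Gamma^+(K,L)\ge cK^{-1}(K\log K)^{-1/L}$.*

Both constructions use $L-1$ random weights and one optimized weight. Making all $L$ weights random and taking a union bound would give the weaker exponent $1+2/L$. In part 1, only the last weight needs reversals.

### 3.5 Extremal geometries

**Proposition 2 (Three obstructions).**

1. *For $L\le K/\log K$, the means $\eta_k=\mathbf e_k\in\mathbb R^K$ give $\Gamma(K,L)\le C\psi(K,L)$.*
2. *For every integer $s\ge1$, $\Gamma(K,L)\le2/s+24LK^{-1-1/s}$.*
3. *For every $L$, $\Gamma(K,L)\le1/2+L/\{K(K-1)\}$.*

By part 3, the $\binom K2$ pair-specific directions are necessary in the worst case if all of $\Delta$ is to be kept. Any fixed fraction above one half already requires order $K^2$ weights.

### 3.6 Group count and partition recovery

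**Corollary 1 (Item counts for a prescribed bank size).** *Let Assumption 2 hold, let $L\le K^2$ and $0<\alpha<1$, and put $x=\log(2mT/\alpha)$. There is a constant $C_A$, depending only on $A$, such that if*

$$
n\ge\frac{C_A\,x}{\Delta^2\psi(K,L)^2},
$$

*then some bank of $L$ weights, with reversals allowed, has the following property. The calibrated graph with radius $\rho(x)$ recovers $K$ and the partition with probability at least $1-\alpha-K\mathrm e^{-m\pi_{\min}}$.*

Table 1 lists representative orders.

| Bank size $L$ | Worst-case $\gamma/\Delta$ | Sufficient $n\Delta^2/x$ |
|---|---|---|
| $1$ | $K^{-2}$ | $K^4$ |
| $2$ | $K^{-3/2}$ | $K^3$ |
| $\log K$ | $K^{-1}$ | $K^2$ |
| $\sqrt K$ | $K^{-1/2}$ | $K$ |
| $K/\log K$ | $1/\log K$ | $\log^2K$ |
| $K$ | $\log\log K/\log K$ | $(\log K/\log\log K)^2$ |

*Table 1: Orders given by Theorem 1 and Corollary 1.*

The bank depends on the means, so the corollary describes what a candidate search can attain and does not supply that search. The margin is the relevant quantity for this rule: if $\gamma(W)\le2\rho$, two groups merge even when all signatures equal their means. No lower bound over other estimators is asserted.

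## 4 Proofs

In the constructions we take $\Delta=1$ and view a coordinate as a function $f(k)=\eta_k^t$ on the groups. We use two published results.

**(B)** If $\phi_1,\dots,\phi_N$ are functionals of norm at least one on a finite-dimensional normed space, some point $w$ of the unit ball has $|\phi_j(w)|\ge1/N$ for all $j$ (Ball, 1991, Theorem 2).

**(M)** A multigraph on $u$ vertices with no cycle of length at most $2q$ has at most $2u^{1+1/q}$ edges (Matoušek, 2002, Section 15.3). Loops and parallel edges count as cycles.

### 4.1 Proof of Lemma 1

Put $\theta=9/10$ and $\delta=1-2^{\theta-1}$. Fix $\kappa\in(0,1]$ with

$$
\kappa\sum_{i\ge0}2^{-3i/10}\big(1+2^{i/10}/\delta\big)<\tfrac12.\tag{4.1}
$$

We prove by induction that $\sum a_i^3\le C_0(\nu-\nu^\theta)$ is attainable, where $C_0=1/(\delta\kappa^3)$. For $\nu=1$, use the empty selection.

For $\nu\ge2$, choose a coordinate $f$ whose range on the given points has length at least one. One of the two open half-lines at the midpoint of that range contains at most $\nu/2$ points. After reflecting and translating $f$, we may assume $\min f=0$ and $|\{f<1/2\}|\le\nu/2$.

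Let $F(x)=|\{f\le x\}|$, and set

$$
x_0=0,\qquad x_{j+1}=x_j+\kappa F(x_j)^{-3/10}.
$$

Stop at the first $j$ with $F(x_{j+1})-F(x_j)\le\delta F(x_j)^\theta$. Such a $j$ exists because $F$ is bounded. At most $1+2^{i/10}/\delta$ steps, including the last, start with $F\in[2^i,2^{i+1})$. Hence $x_{j+1}<1/2$ by (4.1).

Write $N=F(x_j)$ and $N+b=F(x_{j+1})$. Then $b\le\delta N^\theta$ and $N+b\le\nu/2$. The sets $\{f\le x_{j+1}\}$ and $\{f>x_j\}$ have sizes $N+b$ and $\nu-N$, both below $\nu$. A pair contained in neither set is resolved by $f$ at scale $a=N^{3/10}/\kappa$, and $a^3=C_0\delta N^\theta$.

Apply the induction hypothesis to the two sets. The total of the cubed scales, divided by $C_0$, is at most

$$
\delta N^\theta+(N+b)-(N+b)^\theta+(\nu-N)-(\nu-N)^\theta
\le\nu-(1-2\delta)N^\theta-(\nu-N)^\theta .
$$

Since $\nu\ge2N$, concavity gives $\nu^\theta-(\nu-N)^\theta\le(2^\theta-1)N^\theta=(1-2\delta)N^\theta$. The last display is therefore at most $\nu-\nu^\theta$. ∎

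### 4.2 Proof of Theorem 2

Put $D=K^{1/s}\ge2$.

**The case $D\ge s$.** While some pair is unresolved, add at scale $2s$ a coordinate with gap at least one on that pair. The chosen pairs form no cycle of length at most $2s$. Indeed, the coordinate of the earliest pair in such a cycle would change by at least one along that pair, and by less than $1/(2s)$ along each other edge. By (M), the cost is at most $4sKD\le4KD^2$.

**The case $D<s$.** Set

$$
M=s^2,\qquad \tau=\log_Ds\in(1,\log_2s],\qquad J=\lceil2\tau\rceil\le3\tau,\qquad
\epsilon_j=\frac1{8(j+1)^2}.
$$

Note that $D^J\ge M$ and $\sum_{j\ge0}\epsilon_j<1/4$.

Let $H$ be the graph of currently unresolved pairs. While it has an edge $\{k,h\}$, choose a coordinate $f$ with $|f(k)-f(h)|\ge1$. Starting from $S_0=\{k\}$, define

$$
S_{j+1}=S_j\cup\{z:\ \{y,z\}\in H\text{ and }|f(y)-f(z)|<\epsilon_j\text{ for some }y\in S_j\}.
$$

Stop at the first $j$ for which $|S_j|\ge M$ or $|S_{j+1}|\le D|S_j|$. At that index, $|S_j|\ge D^j$ and $j\le J$. Run the same process from $h$, and then take one of two steps.

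*Local step.* Suppose one process stops with $|S_j|<M$, so that $|S_{j+1}|\le D|S_j|<s^3$. Add $f$ at scale $1/\epsilon_j$, together with the selection of Lemma 1 for $S_{j+1}$. Every edge of $H$ meeting $S_j$ either lies inside $S_{j+1}$ or has $f$-gap at least $\epsilon_j$. All these edges are now resolved.

The added scales are at most $\max\{8(J+1)^2,\ C|S_{j+1}|^{1/3}\}\le Cs$. Because $2^j\le|S_j|$, their sum is at most

$$
8(j+1)^2+C|S_{j+1}|\le CD|S_j|.
$$

Each vertex of $S_j$ had an edge in $H$ before the step and is isolated afterwards. The sets $S_j$ of different local steps are thus disjoint, and all local steps together cost at most $CDK$.

*Global step.* Otherwise the processes stop at sets $S,S'$, each of size at least $M$. Add $f$ at scale $72s$, which resolves $\{k,h\}$. For every $y\in S$ and $y'\in S'$, the following hold.

- **(a)** $|f(y)-f(y')|>1/2$, because $\sum\epsilon_j<1/4$.
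- **(b)** The coordinate $g$ of any earlier global step has $|g(y)-g(y')|<J/(24s)$. Indeed, $y$ and $y'$ are joined by a walk of at most $2J+1\le3J$ edges of $H$, and $g$ changes by less than $1/(72s)$ along each of them.

Every step removes an edge, so the procedure ends with all pairs resolved. It remains to bound the number $N$ of global steps.

Sample $u=\lceil K/M\rceil$ groups independently and uniformly. For a given global step, the sample meets both $S$ and $S'$ with probability at least $1-2/\mathrm e>1/4$. Fix a sample for which this happens in at least $N/4$ steps. For each such step, draw an edge between a sampled point of $S$ and a sampled point of $S'$.

Put $q=\lceil s/\tau\rceil\le2s/\tau$, and suppose this multigraph has a cycle of length at most $2q$. By (a), the coordinate of its earliest edge changes by more than $1/2$ along that edge. By (b), its total change along the other edges is less than

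$$
2q\cdot\frac{J}{24s}\le\frac{4s}{\tau}\cdot\frac{3\tau}{24s}=\frac12,
$$

which is impossible. Now (M) gives

$$
N/4\le2u^{1+1/q}\le2uK^{\tau/s}=2us.
$$

The global steps therefore cost at most $72s\cdot8us\le576(K+s^2)\le CK$. ∎

### 4.3 Proof of Lemma 2

List the entries of the selection by decreasing scale, and cut the list into blocks of $\beta$ entries, the last possibly shorter. Place each block into $2\beta$ bins by an independent, uniformly random injection. Each bin defines a nonnegative vector $\sum_{i\in\text{bin}}a_i\mathbf e_{t_i}$. The largest scale in a block is at most the average scale in the preceding block, so every such vector has $\ell_1$ norm at most $B+Q/\beta$.

Fix a pair $\{k,h\}$, put $v_i=a_i(\eta_k^{t_i}-\eta_h^{t_i})$, and choose $i_0$ with $|v_{i_0}|\ge1$. Condition on the positions of all other entries. Then $i_0$ is uniform on at least $\beta+1$ bins. Let $y_b$ be the sum of the other $v_i$ in bin $b$.

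Suppose all final bin sums have modulus below $1/2$. Then the bin receiving $i_0$ has $|y_b|>1/2$, and every other bin has $|y_b|<1/2$. At most one bin can play this role, so the event has probability at most $1/(\beta+1)$.

Repeat the construction independently $\lceil2\log K/\log(\beta+1)\rceil$ times. A given pair fails in every repetition with probability at most $K^{-2}$. Some outcome therefore gives every pair a gap of at least $1/2$. Normalize the nonzero vectors and complete the bank arbitrarily. ∎

### 4.4 Proof of Proposition 1

Take the selection of Lemma 1 for all $K$ means. It has $d$ entries, with $d\le\sum a_i\le\sum a_i^2\le CK$. For a pair $e=\{k,h\}$, put

$$
v_e=\big(a_i(\eta_k^{t_i}-\eta_h^{t_i})\big)_{i\le d},\qquad \|v_e\|_\infty\ge1 .
$$

A vector $z\in[0,\infty)^d$ defines the nonnegative weight $\sum_iz_ia_i\mathbf e_{t_i}$. This weight has norm $\sum_ia_iz_i$ and gives the pair $e$ the gap $|z\cdot v_e|$. Let $U_i$ be independent and uniform on $[0,2]$.

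**Part 1.** Put $\omega=K^{1/L}$ and $z_i=\omega U_i$. The weight has norm at most $CK\omega$. Conditioning on all entries except one with $|v_{ei}|\ge1$ gives $\mathbb P(|z\cdot v_e|<1)\le1/\omega$.

Take $L-1$ independent copies. For some outcome, at most $K^2\omega^{1-L}=K\omega$ pairs have gap below one in all copies. The differences $\eta_k-\eta_h$ are functionals of norm at least one on $\ell_1^T$. By (B), one signed weight of norm at most $K\omega$ gives all the remaining pairs gap at least one. Dividing the bank by $CK\omega$ proves part 1.

**Part 2.** Put

$$
\Lambda=\log K,\qquad p=1-\frac1{2\Lambda},\qquad\omega=(K\Lambda)^{1/L},\qquad\lambda_e=\sum_ia_i|v_{ei}|.
$$

Then $1/2\le p<1$ and $1/p-1\le1/\Lambda$. Let $\xi_i$ be iid positive stable variables, independent of the $U_i$, with $\mathbb E\,\mathrm e^{-u\xi_i}=\mathrm e^{-u^p}$ (Feller, 1971, Section XIII.6). Their characteristic function has modulus $\exp(-\chi|u|^p)$, where $\chi=\cos(\pi p/2)\ge1/(2\Lambda)$. By Fourier inversion, for real $b\ne0$ the density of $\sum b_i\xi_i$ is at most

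$$
\frac{C\chi^{-1/p}}{\|b\|_p}\le\frac{C\Lambda}{\|b\|_1}.\tag{4.2}
$$

The sum $\sum a_i^2\xi_i$ has the law of $\sigma\xi_1$, where

$$
\sigma=\Big(\sum a_i^{2p}\Big)^{1/p}\le d^{1/p-1}\sum a_i^2\le CK.
$$

Markov's inequality applied to $1-\mathrm e^{-\xi_1/16}$ gives $\mathbb P(\xi_1>16)\le16^{-p}/(1-\mathrm e^{-1})<1/2$. From now on, condition $\xi$ on the event $\sum a_i^2\xi_i\le16\sigma$. This at most doubles the bound (4.2).

Set $z_i=C_1\omega(U_i+a_i\xi_i)$, with $C_1$ a large absolute constant. The weight has norm at most $CK\omega$. Using the uniform part as in part 1, or the stable part through (4.2), gives

$$
\mathbb P(|z\cdot v_e|<1)\le\omega^{-1}\min\{1,\Lambda/\lambda_e\}.
$$

Take $L-1\ge1$ independent copies, and let $H$ be the set of pairs with gap below one in all of them. Then

$$
\mathbb E\sum_{e\in H}\lambda_e\le K^2\Lambda\,\omega^{1-L}=K\omega .
$$

Fix an outcome with $\sum_{e\in H}\lambda_e\le K\omega$.

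The last weight comes from Bang's sign argument. Put $u_e=v_e/\|v_e\|_2^2$, and let $|u_e|$ denote its entrywise absolute value. Choose signs $\varepsilon_e$ to maximize the Euclidean norm of

$$
z=\sum_{e\in H}\big(|u_e|+\varepsilon_eu_e\big)\ge0 .
$$

Changing one sign gives $\|z-2\varepsilon_eu_e\|_2\le\|z\|_2$. Hence $\varepsilon_ez\cdot u_e\ge\|u_e\|_2^2$, that is, $\varepsilon_ez\cdot v_e\ge1$ for every $e\in H$. Since $\|v_e\|_2\ge1$, the weight has norm at most $2\sum_{e\in H}\lambda_e\le2K\omega$. Normalizing the $L$ weights, with any simplex weight in place of a zero one, proves part 2. ∎

### 4.5 Proof of Proposition 2

**Part 1.** Here $\Delta=1$. Suppose a bank has margin $\gamma>0$, and put $\mu=2/(K\gamma)$. Define $y_k\in\mathbb Z^L$ by $y_{k\ell}=\lfloor w_k^\ell/\gamma+1/2\rfloor$. These $K$ vectors are distinct. Since $|y_{k\ell}|\le2|w_k^\ell|/\gamma$, their average $\ell_1$ norm is at most $L\mu$.

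With $q=\mu/(1+\mu)$, Jensen's inequality gives

$$
Kq^{L\mu}\le\sum_kq^{\|y_k\|_1}\le\Big(\frac{1+q}{1-q}\Big)^L=(1+2\mu)^L.
$$

Consequently

$$
u:=\frac{\log K}L\le\log(1+2\mu)+\mu\log(1+1/\mu).\tag{4.3}
$$

If $u\ge1$, then (4.3) forces $\mu\ge c$, and also $K^{1/L}\le\mathrm e(1+2\mu)\le C\mu$. Thus $\gamma\le CK^{-1-1/L}$.

If $u<1$, we claim that $\mu\ge cu/\log(\mathrm e/u)$. This is clear for $\mu\ge1$. For $\mu<1$, (4.3) gives $u\le3\mu\log(\mathrm e/\mu)\le6\sqrt\mu$. Hence $\log(\mathrm e/\mu)\le C\log(\mathrm e/u)$, and the claim follows. It gives $\gamma\le C\log(\mathrm e/u)/(Ku)=C\psi$.

**Part 2.** Some graph $G$ on $K$ vertices has no cycle of length at most $s$ and has $|E|\ge K^{1+1/s}/12$ edges. This follows from Erdős's deletion argument. Include each edge with probability $K^{1/s-1}/2$. In expectation there are at least $K^{1+1/s}/8$ edges and at most $K/24$ short cycles, and we delete an edge from each short cycle.

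Use one coordinate for each vertex $y$, and one for each edge $e=\{y,z\}$ with a chosen endpoint $y$:

$$
f_y=\min\{1,\ d_G(y,\cdot)/s\},\qquad f_e=\min\{1,\ d_{G-e}(y,\cdot)/s\}.
$$

The coordinate $f_e$ changes by one along $e$. Every other change of a coordinate along an edge is at most $1/s$.

If $d_G(k,h)\ge s/2$, then $f_k$ separates $k$ and $h$ by at least $1/2$. Otherwise $f_e$ does so, for any edge $e$ on a shortest path between them. Hence $\Delta\ge1/2$.

For any bank, some edge $e$ has $\sum_\ell|w_e^\ell|\le L/|E|$. Every weight gives its endpoints a gap of at most $L/|E|+1/s$, which proves the bound.

**Part 3.** For each $k<h$, use a coordinate equal to $1$ at $k$, to $0$ at $h$, and to $1/2$ elsewhere. Then $\Delta=1$ and $|w\cdot(\eta_k-\eta_h)|\le(1+|w_{kh}|)/2$. For any bank, some pair has $\sum_\ell|w^\ell_{kh}|\le L/\binom K2$. ∎

### 4.6 Proof of Theorem 1

Write $x=L/\log K$ and $y=L\log K/K$.

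**Upper bounds.** Proposition 2(1) covers $y\le1$. For $y>1$, put $s=\lfloor\log K/\log(\mathrm ey)\rfloor$. If $s=0$, then $\psi>1\ge\Gamma$. Otherwise $K^{1/s}\ge\mathrm ey$, and Proposition 2(2) gives

$$
\Gamma\le\frac{4\log(\mathrm ey)}{\log K}+\frac{24}{\mathrm e\log K}\le C\psi .
$$

**Lower bounds.** Proposition 1 covers $x\le1$. For $x>1$, it suffices to prove $\Gamma^+\ge c\psi$.

If $1<x<25$, then $L\ge2$, and Proposition 1(2) gives $\Gamma^+\ge c/K$. Also $\psi\le C/K$ in this range. This is immediate when $y\le1$, and $y>1$ forces $K$ to be bounded.

Now let $x\ge25$ and $\beta=\lfloor x\log x/16\rfloor$. Then

$$
\frac{x\log x}{32}\le\beta\le\frac L8,\qquad\sqrt x\le\beta+1\le K^2 .
$$

It follows that

$$
2\beta\left\lceil\frac{2\log K}{\log(\beta+1)}\right\rceil\le\frac{16\beta\log K}{\log x}\le L,
$$

so Lemma 2 applies.

If $y\le1$, use Theorem 2 with $s=\lfloor\log_2K\rfloor$. Then $Q\le CK$ and $B\le C\log K\le CK/\beta$. Lemma 2 gives $\Gamma^+\ge c\beta/K\ge c\psi$.

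If $y>1$, then $x\ge\max\{25,K/\log^2K\}$. Hence $\log x\ge c\log K$ and $\beta\ge cL$. Use Theorem 2 with

$$
s=\min\left\{\lfloor\log_2K\rfloor,\ \left\lceil\frac{4\log K}{\log(\mathrm ey)}\right\rceil\right\}.
$$

Since $\log(\mathrm ey)\le3\log K$, we have $B\le Cs\le C/\psi$. Moreover $K^{2/s}\le16\sqrt y$, so

$$
\frac Q\beta\le\frac{CK\sqrt y}L=\frac{C\log K}{\sqrt y}\le\frac C\psi .
$$

Lemma 2 again gives $\Gamma^+\ge c\psi$. ∎

### 4.7 Proof of Corollary 1

Choose a bank with $\gamma(W)\ge c\psi\Delta$. Since $\psi\Delta\le C$, a large enough $C_A$ ensures $x\le n$ and $\rho(x)\le2A\sqrt{x/n}<\gamma(W)/4$.

Outside an event of probability $\alpha+K\mathrm e^{-m\pi_{\min}}$, every group is sampled and every signature coordinate is within $\rho(x)$ of its mean. Every score is then within $\rho(x)$ of its mean as well. Subjects of the same group are joined. Subjects of different groups differ by more than $2\rho(x)$ in some score and are not joined. ∎

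## 5 Conclusion

The worst-case margin of a projection bank depends only on the numbers of groups and weights, and Theorem 1 gives its order over the whole range. Basis vectors are extremal up to $K/\log K$ weights. Beyond that point, the extremal means come from graphs without short cycles.

One gap remains, for very small banks in which reversals are forbidden. For $2\le L<\log\log K$, our bounds on $\Gamma^+$ differ by a factor $(\log K)^{1/L}$. For $L=1$, the last step of Section 4.4 applied to all pairs gives only $\Gamma^+\ge cK^{-5/2}$, an order that also follows from Bakaev and Yehudayoff (2026). Bang's affine plank conjecture would replace (B) by a nonnegative version and give $\Gamma^+\asymp\psi$ throughout. Learning a bank from unlabeled rankings, and exploiting direction-specific noise, are separate problems.

## References

Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 81–100.

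Awerbuch, B. (1985). Complexity of network synchronization. *J. ACM* 32, 804–823.

Bakaev, E. and Yehudayoff, A. (2026). A note on the affine plank conjecture. arXiv:2602.20290.

Ball, K. (1991). The plank problem for symmetric bodies. *Invent. Math.* 104, 535–543.

Bang, T. (1951). A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2, 990–993.

Bodwin, G. and Patel, S. (2019). A trivial yet optimal solution to vertex fault tolerant spanners. *Proc. ACM PODC*.

Bondy, J. A. (1972). Induced subsets. *J. Combin. Theory Ser. B* 12, 201–202.

Charikar, M., Chen, K. and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoret. Comput. Sci.* 312, 3–15.

Chen, F., Cai, Y., Ma, T. F. and Yang, Y. (2026). Noise calibration and exact recovery for multiview ordinal rearrangement data. arXiv:2610.38986.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

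Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53, 307–323.

Katona, G. (1966). On separating systems of a finite set. *J. Combin. Theory* 1, 174–194.

Matoušek, J. (1996). On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.* 93, 333–344.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152, 37–55.

White, N. and Zhang, T. (2026). Approximate nearest neighbor in ultra-high dimensional $\ell_\infty$. arXiv:2609.09427.
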